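\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title[Balance conditions with a singular drift parameter]{Sharp balance conditions for small diffusion processes with a singular drift parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study inference on a regular diffusion parameter of a uniformly elliptic diffusion with small dispersion $\eps$, sampled at $n$ equidistant times. The coefficients are bounded and smooth in the state. The drift depends on a $p$-dimensional parameter which may be unidentifiable or have singular Fisher information. Put $\ell=\log(1/\eps)$. For drifts of class $C^m$ in the parameter, an estimator with the usual $\sqrt n$ normal limit exists in every such model if and only if $\ell=o(\sqrt n)$, and a consistent one exists in every such model if and only if $\ell=o(n)$. For $C^\infty$ drifts the two conditions become $\ell=O(\sqrt n)$ and $\ell=O(n)$, and analytic drifts need no condition. A two-step adaptive estimator gives the sufficiency. For the necessity we construct identifiable drifts under which every estimator fails on a set of drift parameters of nearly full measure. When $m<\infty$ and $\ell/\sqrt n\to\infty$, we also find the worst-case separation needed to test two values of the diffusion parameter against each other. In an explicit discrepancy it is $(p/m)\ell/n$, with exact constant.
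\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

Let $X$ be the $d$-dimensional small diffusion process given by
\begin{equation}\label{sde}
dX_t=b(X_t,\alpha)\,dt+\eps\,\sigma(X_t,\beta)\,dW_t,\quad t\in[0,1],\qquad X_0=x_0 .
\end{equation}
Here $W$ is a multi-dimensional Wiener process, $\alpha\in\Theta_\alpha=[0,1]^p$, and $\beta$ lies in a compact convex set $\Theta_\beta\subset\R^q$. Only $\theta=(\alpha,\beta)$ is unknown, and $\theta_0=(\alpha_0,\beta_0)$ is its true value. We observe $X$ at the times $t_k=k/n$, $0\le k\le n$, and $\eps=\eps_n\in(0,1)$ tends to zero as $n\to\infty$. Throughout,
\[
\ell_n:=\log(1/\eps_n).
\]

Limit theorems for this model usually involve a balance condition, which limits how fast $\eps$ may decrease. S\o rensen and Uchida \cite{SU} estimated $\alpha$ and $\beta$ jointly, at the rates $\eps$ and $n^{-1/2}$, when $(\eps\sqrt n)^{-1}$ is bounded. Gloter and S\o rensen \cite{GS} needed only that $(\eps n^\rho)^{-1}$ is bounded for some $\rho>0$, that is, $\ell_n=O(\log n)$. Guy, Lar\'edo and Vergu \cite{GLV} obtained the same rates with no relation between $\eps$ and $n$. Under $\ell_n=O(\log n)$, Kawai and Uchida \cite{KU} introduced adaptive estimators and tests, in which a least squares estimator of $\alpha$ is inserted in a contrast for $\beta$.

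In these works the drift parameter is regular: it is identifiable and its Fisher information is non-singular. The results on $\beta$ in \cite{GLV,KU} are derived from the fact that $\alpha$ is then estimated with error $O_P(\eps)$; see \cite[Remark 2]{KU}. Regularity fails in simple situations, for instance for a term $\alpha_1\sin(\alpha_2x)$ when $\alpha_1=0$ (Davies \cite{Davies}). Since $\alpha$ is a finite-dimensional nuisance parameter, one might expect that inference on $\beta$ does not need it.

In this paper we determine how far that expectation is correct. Without regularity of $\alpha$ a balance condition is necessary, and it is exponential. The main result is the following table, for bounded coefficients that are smooth in $x$, a uniformly elliptic diffusion matrix and a regular parameter $\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Dependence of $b$ on $\alpha$ & Consistency for $\beta$ & Usual $\sqrt n$ normal limit for $\beta$\\
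\hline
$C^m$, $1\le m<\infty$ & $\ell_n=o(n)$ & $\ell_n=o(\sqrt n)$\\
$C^\infty$ & $\ell_n=O(n)$ & $\ell_n=O(\sqrt n)$\\
analytic, jointly with $x$ & no condition & no condition
\end{tabular}
\end{center}
Each condition is sufficient for the Type I estimator of \cite{KU}, provided that the flow of the drift is computed accurately enough. If a condition fails, there is a model in the class, with identifiable drift, in which no estimator has the property. For example, there is a scalar $C^\infty$ model with $p=q=1$ in which $\beta$ is estimable at rate $n^{-1/2}$ when $\eps=1/n$, but is not consistently estimable when $\eps=e^{-n^2}$. So the absence of a balance condition in \cite{GLV} depends on the non-singularity of the drift information, even if only $\beta$ is of interest. For $m<\infty$ and $\ell_n/\sqrt n\to\infty$, we also obtain the exact constant in the worst-case separation of two values of $\beta$, in any dimension and for a state-dependent diffusion matrix.

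The reason is a count. The cube $\Theta_\alpha$ can be cut into about $\eps^{-p/m}$ cells, and a $C^m$ drift can take unrelated values of size $\eps$ on these cells. The drift can therefore imitate any additional Gaussian noise whose simulation costs less than $(p/m)\ell_n$ nats. A change of order $r$ in $\beta$ costs about $nr$ nats.

Several ingredients come from elsewhere. In sparse regression, an error of the form entropy divided by sample size is known for the noise variance; see Fan, Guo and Hao \cite{FGH} and, for lower bounds, Verzelen and Gassiat \cite{VG}. The closest lower bound known to us is that of Shen \cite{Shen}. It concerns the noise level of one Gaussian-corrupted vector under a covering constraint on the signal, and it replaces Gaussian priors by finite point clouds. Our Lemma \ref{lem5} is a Gaussian case of the soft covering lemma of Wyner \cite{Wyner} and Han and Verd\'u \cite{HV}, with the proof found in Hayashi \cite{Hayashi} and Cuff \cite{Cuff}. The scale $\sqrt n$ is that of the square root law for covert communication \cite{BGT}. The exponent $p/m$ arises from local Taylor approximation, as in Yomdin \cite{Yomdin}, and superposing constructions for a sparse sequence of sample sizes is a standard route to pointwise lower bounds \cite{AL}. What we add is the matching upper and lower bounds, including the constant for covariance matrices that are not ordered, and their realization in a single time-homogeneous equation \eqref{sde} with a fixed finite-dimensional parameter.

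Section \ref{sec2} contains the notation and assumptions. Estimation is treated in Section \ref{sec3} and testing in Section \ref{sec4}. Section \ref{sec5} gives three examples, and all proofs are in Section \ref{sec6}.

\section{Notation and assumptions}\label{sec2}

Put $h=1/n$, $a=\sigma\sigma^\top$ and $a_k(\beta)=a(X_{t_{k-1}},\beta)$. The identity matrix is $E_d$. The Euclidean norm of $y=(y_1,\dots,y_n)\in(\R^d)^n$ is $\|y\|$. The law of the sample is $P^n_{\alpha,\beta}$, with expectation $\E^n_{\alpha,\beta}$, and $\TV(P,P')=\sup_A|P(A)-P'(A)|$. Let $\varphi_t(x,\alpha)$ be the flow of $b(\cdot,\alpha)$. We write $X_t^\alpha=\varphi_t(x_0,\alpha)$ and $X^0=X^{\alpha_0}$, and define the $q\times q$ matrix $I_\sigma$ by
\[
I_\sigma^{i,j}=\frac12\int_0^1\tr\bigl[a^{-1}(\partial_{\beta_i}a)\,a^{-1}(\partial_{\beta_j}a)\bigr](X_t^0,\beta_0)\,dt .
\]

The smoothness index $m$ takes values in $\{1,2,\dots,\infty,\omega\}$.
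\begin{itemize}
\item[{\bf[A1]}] $\sigma$ is $C^\infty$ and bounded on $\R^d\times\Theta_\beta$, each of its derivatives is bounded, and $a\ge cE_d$ for some $c>0$.
\item[{\bf[A2$_m$]}] For $m\ne\omega$: the derivatives $\partial_x^\mu\partial_\alpha^\nu b$ exist and are continuous and bounded, for all multi-indices $\mu,\nu$ with $0\le|\nu|\le m$. For $m=\omega$: [A2$_\infty$] holds, and there is an open set $\mathcal U$ containing all paths $X^\alpha$ such that $b$ extends from $\mathcal U\times\Theta_\alpha$ to a real analytic function on a neighborhood of that set.
\item[{\bf[A3]}] $\beta_0\in\mathrm{Int}\,\Theta_\beta$, and there is $c>0$ such that
$\int_0^1|a(X^0_t,\beta)-a(X^0_t,\beta_0)|\,dt\ge c|\beta-\beta_0|$ for all $\beta\in\Theta_\beta$.
\item[{\bf[B1$_m$]}] $\ell_n=o(n)$ if $m$ is finite, and $\ell_n=O(n)$ if $m=\infty$. There is no restriction if $m=\omega$.
\item[{\bf[B2$_m$]}] $\ell_n=o(\sqrt n)$ if $m$ is finite, and $\ell_n=O(\sqrt n)$ if $m=\infty$. There is no restriction if $m=\omega$.
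\end{itemize}

\begin{remark}
[A1] and [A2$_\infty$] together form condition [A2$'$] of \cite{KU}, to which that paper reduces its proofs. By Taylor's formula and compactness, [A3] says that $\beta_0$ is an interior point, that it is identifiable along $X^0$, and that $I_\sigma$ is non-singular. No such assumption is made on $\alpha$.
\end{remark}

Let $\Phi_n$ be any continuous approximation of the flow such that
\begin{equation}\label{flow}
\sup_{x,\alpha}|\Phi_n(x,\alpha)-\varphi_h(x,\alpha)|=o(\eps h).
\end{equation}
The normalized residuals $R(\alpha)=(R_1(\alpha),\dots,R_n(\alpha))$ are
\[
R_k(\alpha):=\eps^{-1}\sqrt n\,\bigl(X_{t_k}-\Phi_n(X_{t_{k-1}},\alpha)\bigr).
\]
One can always take $\Phi_n=\varphi_h$. The choice in \cite{KU} is the Taylor polynomial of $\varphi_h$ in $h$ of degree $v=\lceil\rho+1/2\rceil$. Its error is $O(h^{v+1})$, so it satisfies \eqref{flow} when $(\eps n^\rho)^{-1}=O(1)$.

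The lower bounds are for $m\neq\omega$. They are obtained by perturbing an arbitrary vector field $b_*$ of the following kind.
\begin{itemize}
\item[{\bf[C]}] $b_*:\R^d\to\R^d$ is $C^\infty$ and bounded, each of its derivatives is bounded, and the solution $X^*$ of $\dot x=b_*(x)$ starting at $x_0$ is injective on $[0,1]$.
\end{itemize}
For $\eta\in(0,1)$, an \emph{$\eta$-perturbation of $b_*$} is a pair $(b,K)$ with the following properties. The set $K\subset(0,1)^p$ is compact and has Lebesgue measure at least $1-\eta$. The drift $b$ satisfies [A2$_m$] and $\sup_{x,\alpha}|b(x,\alpha)-b_*(x)|\le\eta$. Finally, it is identifiable in the sense of \cite{KU}: for all $\alpha,\alpha'\in\Theta_\alpha$,
\begin{equation}\label{ident}
b(X_t^{\alpha},\alpha')=b(X_t^{\alpha},\alpha)\ \text{ for all }t\in[0,1]\quad\Longrightarrow\quad\alpha'=\alpha .
\end{equation}
A sequence $\kappa_n\ge0$ is \emph{subcritical} if, along some infinite set $\mathcal S\subset\mathbb N$,
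\begin{equation}\label{subcr}
\frac{\ell_n}{\log n}\to\infty\qquad\text{and}\qquad
\begin{cases}\limsup\kappa_n/\ell_n<p/m&\text{if }m<\infty,\\ \kappa_n/\ell_n\to0&\text{if }m=\infty.\end{cases}
\end{equation}

\section{Adaptive estimation}\label{sec3}

\subsection{Type I estimator}
We use the first two steps of the Type I method of \cite{KU}. For $y\in(\R^d)^n$ put
\[
U_n(\beta|y):=\sum_{k=1}^n\bigl\{\log\det a_k(\beta)+y_k^\top a_k(\beta)^{-1}y_k\bigr\}.
\]
\begin{itemize}
\item[Step 1.] Let $\tilde\alpha_n$ be a measurable minimizer of $\|R(\alpha)\|^2$ over $\Theta_\alpha$.
\item[Step 2.] Let $\tilde\beta_n$ be a measurable minimizer of $U_n(\beta|R(\tilde\alpha_n))$ over $\Theta_\beta$.
\end{itemize}
The estimator $\tilde\alpha_n$ need not converge.

\begin{theorem}\label{thm1}
Assume [A1], [A2$_m$] and [A3].
\begin{itemize}
\item[(i)] Under [B1$_m$], $\tilde\beta_n$ is consistent. Its error is $O_P(n^{-1/2})+O_P(\ell_n/n)$ if $m$ is finite, and $O_P(n^{-1/2})+o_P(\ell_n/n)$ if $m=\infty$.
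\item[(ii)] Under [B2$_m$], $\sqrt n(\tilde\beta_n-\beta_0)\overset{d}{\to}N_q(0,I_\sigma^{-1})$.
\end{itemize}
\end{theorem}

\subsection{Lower bounds}
The term $\ell_n/n$ cannot be removed by any estimator, already for a scale parameter.

\begin{theorem}\label{thm2}
Let $m\ne\omega$. Assume [A1] and [C], with $a(x,\beta)=\beta a_*(x)$ and $\Theta_\beta=[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+$. Let $0<r_n\to0$ be such that $\kappa_n=nr_nd/\beta_-$ is subcritical. Then for each $\eta\in(0,1)$ there is an $\eta$-perturbation $(b,K)$ of $b_*$ with the following property. For every sequence of estimators $\hat\beta_n$ and Lebesgue-almost every $(\alpha,\beta)\in K\times\Theta_\beta$,
\begin{equation}\label{median}
\limsup_{n\to\infty}\ \max\bigl\{P^n_{\alpha,\beta}(\hat\beta_n\ge\beta+r_n),\ P^n_{\alpha,\beta}(\hat\beta_n\le\beta-r_n)\bigr\}\ge\frac12 .
\end{equation}
\end{theorem}

Together with Theorem \ref{thm5} below, this gives the table in Section \ref{sec1}.

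\begin{corollary}\label{cor1}
Fix $d$, $p$, $m$ and the sequence $\eps_n$. Consider all models that satisfy [A1] and [A2$_m$].
\begin{itemize}
\item[(i)] Each of them has an estimator of $\beta$ that is consistent at all $\theta_0$ satisfying [A3] if and only if [B1$_m$] holds.
\item[(ii)] Each of them has an estimator with $\sqrt n(\hat\beta_n-\beta_0)\overset{d}{\to}N_q(0,I_\sigma^{-1})$ at all $\theta_0$ satisfying [A3] if and only if [B2$_m$] holds.
\end{itemize}
Both statements remain true if only drifts satisfying \eqref{ident} are considered.
\end{corollary}

\subsection{Remarks for adaptive estimation}
In Theorem \ref{thm2}, neither the drift nor the true parameter varies with $n$, and the estimator may use full knowledge of the function $b$. The drift does depend on the sequences $\eps_n$ and $r_n$, and the failure is shown along a subsequence. The constructed drift has $\partial_\alpha b=0$ for $\alpha\in K$. At the interior points of $K\times\Theta_\beta$, the only one of the assumptions [A1]--[A4] of \cite{KU} that it violates is [A4]-(i), the non-singularity of the drift information. We make no claim about inference on $\alpha$, and we prove no upper bound for the Type II method of \cite{KU}.

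\section{Adaptive tests}\label{sec4}

\subsection{Type I test}
Let $H_0$ prescribe the first $s$ coordinates of $\beta$, and let $\Theta_\beta^{H_0}\neq\emptyset$ be the corresponding subset of $\Theta_\beta$. The adaptive likelihood ratio type statistic of \cite{KU} is
\[
\tilde\Lambda_n:=\min_{\beta\in\Theta_\beta^{H_0}}U_n(\beta|R(\tilde\alpha_n))-U_n(\tilde\beta_n|R(\tilde\alpha_n)).
\]

\begin{theorem}\label{thm3}
Assume [A1], [A2$_m$] and [A3]. If $\beta_0\in\Theta_\beta^{H_0}$ and [B2$_m$] holds, then $\tilde\Lambda_n\overset{d}{\to}\chi^2_s$. If $\beta_0\notin\Theta_\beta^{H_0}$ and [B1$_m$] holds, then $\tilde\Lambda_n/n$ converges in probability to a positive number.
\end{theorem}

\subsection{The exact separation}
We now test $\beta=\beta_0$ against $\beta=\beta_n$, where $\beta_0,\beta_n\in\Theta_\beta$ are given and $\alpha$ is unknown. For positive definite matrices $A$ and $B$, let $\lambda_i$ be the eigenvalues of $A^{-1}B$, and put
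\[
\gamma(A,B):=\frac12\sum_{i:\lambda_i>1}\log\lambda_i .
\]
For a continuous path $x=(x_t)_{t\in[0,1]}$ define
\[
D^+_x(\beta,\beta'):=\int_0^1\gamma\bigl(a(x_t,\beta),a(x_t,\beta')\bigr)\,dt,\qquad
D_x(\beta,\beta'):=\max\{D_x^+(\beta,\beta'),D_x^+(\beta',\beta)\}.
\]

For an ordered pair $(\beta,\beta')$, let $\Pi_k$ be the orthogonal projection onto the sum of the eigenspaces of $a_k(\beta)^{-1/2}a_k(\beta')a_k(\beta)^{-1/2}$ whose eigenvalues exceed $1$. Set
\begin{gather*}
N_n:=\sum_{k=1}^n\operatorname{rank}\Pi_k,\qquad \Gamma_n(\beta,\beta'):=\sum_{k=1}^n\gamma(a_k(\beta),a_k(\beta')),\\
T_n(\beta,\beta'):=\inf\Bigl\{\sum_{k=1}^n|\Pi_ka_k(\beta)^{-1/2}R_k(\alpha)|^2:\ \alpha\in\Theta_\alpha,\ \|R(\alpha)\|\le n/2\Bigr\}-N_n,
\end{gather*}
with $\inf\emptyset=\infty$. The test $\phi_n^*$ first orders the two hypotheses as $(\beta,\beta')$ so that $\Gamma_n(\beta,\beta')\ge\Gamma_n(\beta',\beta)$. It decides for $\beta$ if $T_n(\beta,\beta')\le\delta_n:=(\ell_n\sqrt n)^{1/2}$, and for $\beta'$ otherwise. As usual, $\phi_n^*=1$ means that $\beta_0$ is rejected. The test does not use the value of $m$.

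\begin{theorem}\label{thm4}
Let $m\ne\omega$. Assume [A1], [A2$_m$] and $\ell_n/\sqrt n\to\infty$. If $\alpha_0\in\Theta_\alpha$ satisfies
\[
\liminf_{n\to\infty}\frac{nD_{X^{\alpha_0}}(\beta_0,\beta_n)}{\ell_n}>\frac pm\qquad(\text{with }p/\infty=0),
\]
then $\E^n_{\alpha_0,\beta_0}\phi_n^*\to0$ and $\E^n_{\alpha_0,\beta_n}\phi_n^*\to1$.
\end{theorem}

The constant $p/m$ cannot be lowered.

\begin{theorem}\label{thm5}
Let $m\ne\omega$. Assume [A1], [C], and [A3] with $X^*$ in place of $X^0$. Suppose that $nD_{X^*}(\beta_0,\beta_n)$ is subcritical. Then for each $\eta\in(0,1)$ there is an $\eta$-perturbation $(b,K)$ of $b_*$ such that:
\begin{itemize}
\item[(i)] for all $\alpha$, [A3] holds at $(\alpha,\beta_0)$ and $|D_{X^\alpha}(\beta_0,\cdot)-D_{X^*}(\beta_0,\cdot)|\le\eta D_{X^*}(\beta_0,\cdot)$;
\item[(ii)] for every sequence of tests $\phi_n$ and almost every $\alpha\in K$,
\[
\liminf_{n\to\infty}\E^n_{\alpha,\beta_n}\phi_n\le\limsup_{n\to\infty}\E^n_{\alpha,\beta_0}\phi_n .
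\]
\end{itemize}
\end{theorem}

\subsection{Remarks for adaptive tests}
For finite $m$ and $\ell_n/\sqrt n\to\infty$, the worst case thus passes from a power no larger than the size to vanishing errors at $D=(p/m)\ell_n/n$. Theorem \ref{thm5} also applies when $\ell_n$ is of order $\sqrt n$, but we do not determine the best power in that case.

\section{Examples}\label{sec5}

\subsection{Model 1 (Case of an unidentifiable frequency)}
Let $d=1$, $x_0=0$, $a=\beta\in[1,4]$ and $b(x,\alpha)=2+\alpha_1\sin(\alpha_2x)$, with the second term smoothly cut off outside $[-4,4]$. When $\alpha_1=0$, the frequency $\alpha_2$ is not identifiable, and the results of \cite{GS,GLV,KU} do not apply. Condition [A2$_\omega$] holds. Hence $\sqrt n(\tilde\beta_n-\beta_0)\overset{d}{\to}N(0,2\beta_0^2)$ for all $\alpha_0$, all $\beta_0\in(1,4)$ and all sequences $\eps_n\to0$.

\subsection{Model 2 (Case of exponentially small noise)}
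Let $d=1$, $a=\beta\in[1,4]$ and $\eps_n=\exp(-n^\lambda)$, and consider $C^\infty$ drifts. If $0<\lambda\le1/2$, the normal limit holds for all of them. If $1/2<\lambda\le1$, the error of $\tilde\beta_n$ is $o_P(n^{\lambda-1})$, and \eqref{median} holds in some model for any given $r_n=o(n^{\lambda-1})$. If $\lambda>1$, some drift arbitrarily close to $b_*\equiv1$ admits no consistent estimator of $\beta$.

Now let $\eps_n=e^{-cn}$ and $m<\infty$. Two fixed values $\beta<\beta'$ in $(1,4)$ can be distinguished for every $C^m$ drift if $\beta'/\beta>e^{2pc/m}$. For some $C^m$ drift they cannot be distinguished if $\beta'/\beta<e^{2pc/m}$. Values of $\ell_n$ comparable with $n$ are not exotic. One SIR experiment in \cite{KU} has $\eps=10^{-4}$ and $n=10$, so that $\ell_n\approx9.2$, although the drift used there is regular.

\subsection{Model 3 (Case of a shape parameter)}
Let $d=2$. The models $a=e^\beta E_2$ and $a=\diag(e^\beta,e^{-\beta})$ both have $I_\sigma=1$. The first has $D(\beta,\beta')=|\beta-\beta'|$, and the second has $D(\beta,\beta')=|\beta-\beta'|/2$. For finite $m$ the critical separation in $\beta$ is therefore twice as large in the second model. It is not determined by the Fisher information.

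\section{Proofs}\label{sec6}

Let $\G_k=\sigma(W_t:t\le t_k)$. Constants $c,C>0$ do not depend on $n$ or $\eps$. When the true parameter is $(\alpha_0,\beta)$, put
\[
Z_k:=\sqrt n\,\sigma(X_{t_{k-1}},\beta)(W_{t_k}-W_{t_{k-1}}).
\]
Given $\G_{k-1}$, this vector has law $N_d(0,a_k(\beta))$. In particular $\|Z\|=O_P(\sqrt n)$. Theorem \ref{thm1} rests on three lemmas, in which [A1] and [A2$_m$] are assumed.

\begin{lemma}\label{lem1}
Let the true parameter be $(\alpha_0,\beta)$, where $\beta$ may depend on $n$. Define the deterministic vectors
\[
f_k(\alpha):=\eps^{-1}\sqrt n\,\bigl(\varphi_h(X^0_{t_{k-1}},\alpha)-\varphi_h(X^0_{t_{k-1}},\alpha_0)\bigr).
\]
Then $R(\alpha)=Z-f(\alpha)-\check f(\alpha)+e(\alpha)$, where:
\begin{itemize}
\item[(i)] $\|\partial_\alpha^\nu f(\alpha)\|\le C_\nu/\eps$ for $|\nu|\le m$ (for all $\nu$ if $m=\omega$);
\item[(ii)] $\check f_k(\alpha)$ is $\G_{k-1}$-measurable, $\check f(\alpha_0)=0$, and $\|\check f(\alpha)-\check f(\alpha')\|\le\xi_n|\alpha-\alpha'|$ with $\E\xi_n^2\le C$;
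\item[(iii)] $\sup_\alpha\|e(\alpha)\|=o_P(1)$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
By \eqref{flow}, replacing $\Phi_n$ with $\varphi_h$ changes $R(\alpha)$ by $o(1)$ in norm, uniformly in $\alpha$. So let $\Phi_n=\varphi_h$. Put
\[
G_n(x,\alpha):=n\bigl(\varphi_h(x,\alpha)-\varphi_h(x,\alpha_0)\bigr)=\int_0^1\bigl\{b(\varphi_{uh}(x,\alpha),\alpha)-b(\varphi_{uh}(x,\alpha_0),\alpha_0)\bigr\}\,du .
\]
By the differentiable dependence of a flow on its data, $\partial_x\partial_\alpha G_n$ and $\partial_\alpha^\nu G_n$, $|\nu|\le m$, are bounded uniformly in $n$. Since $f_k(\alpha)=\eps^{-1}n^{-1/2}G_n(X^0_{t_{k-1}},\alpha)$, we get (i). Define
\[
\check f_k(\alpha):=\eps^{-1}n^{-1/2}\bigl\{G_n(X_{t_{k-1}},\alpha)-G_n(X^0_{t_{k-1}},\alpha)\bigr\}.
\]
Then (ii) holds with $\xi_n=C\eps^{-1}\sup_t|X_t-X_t^0|$, by the inequalities of Gronwall and Doob.

What remains is $e=R(\alpha_0)-Z$. For $t\in[t_{k-1},t_k]$ let $y_t=\varphi_{t-t_{k-1}}(X_{t_{k-1}},\alpha_0)$. Then $\E|X_t-y_t|^2\le C\eps^2h$ and $\E|X_t-X_{t_{k-1}}|^2\le C(h^2+\eps^2h)$. Moreover,
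\[
\eps\sqrt h\,e_k=\int_{t_{k-1}}^{t_k}\{b(X_t,\alpha_0)-b(y_t,\alpha_0)\}\,dt+\eps\int_{t_{k-1}}^{t_k}\{\sigma(X_t,\beta)-\sigma(X_{t_{k-1}},\beta)\}\,dW_t .
\]
Hence $\E|e_k|^2\le C(h^2+\eps^2h)$, and $\E\|e\|^2\le C(h+\eps^2)\to0$.
\end{proof}

Let $\mathcal N_n\subset(\R^d)^n$ be a set of least cardinality such that every $f(\alpha)$ with $\|f(\alpha)\|\le n$ lies within distance $1/n$ of $\mathcal N_n$. Put $L_n:=\log(n\cdot\#\mathcal N_n)$.

\begin{lemma}\label{lem2}
If $m$ is finite, $L_n\le(p/m)\ell_n+C\log n$. If $m=\infty$, $L_n=o(\ell_n+\sqrt n)$. If $m=\omega$, $L_n=O(\log n)$.
\end{lemma}

\begin{proof}[\bf Proof]
Let $m$ be finite. By Lemma \ref{lem1}-(i), we can cut $\Theta_\alpha$ into at most $C(n/\eps)^{p/m}$ cubes, on each of which $f$ is within $1/(2n)$ of a Taylor polynomial of degree $m-1$. Each polynomial takes its values in a linear subspace of dimension at most $m^p$. The ball of radius $n+1$ in that subspace has a $1/(2n)$-net with at most $(Cn^2)^{m^p}$ points. The union of these nets proves the first bound. For $m=\infty$, apply it with every finite $m$.

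For $m=\omega$ we use three known facts.
\begin{itemize}
\item[(a)] The real field, expanded by the restrictions to compact boxes of functions analytic near those boxes, is an o-minimal structure \cite{vdD}.
\item[(b)] A definable family of sets in an o-minimal structure is a Vapnik--Chervonenkis (VC) class \cite{Las}.
\item[(c)] A class of functions bounded by $1$ whose subgraphs form a VC class has, for every probability measure $Q$ and every $\delta\in(0,1)$, a $\delta$-net in $L^2(Q)$ with at most $C\delta^{-C}$ points, where $C$ depends only on the class \cite[Theorem 2.6.7]{vdVW}.
\end{itemize}
For small $u_0>0$, the function $F(t,u,\alpha)=\varphi_u(X_t^0,\alpha)-\varphi_u(X_t^0,\alpha_0)$ is analytic near $[0,1]\times[0,u_0]\times\Theta_\alpha$. By (a) and (b), fact (c) applies, for each coordinate $i$, to the functions
\[
(t,u)\mapsto\max\{-1,\min\{1,\lambda F^i(t,u,\alpha)\}\},\qquad(\lambda,\alpha)\in\R\times\Theta_\alpha .
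\]
This class does not depend on $n$. If $\|f(\alpha)\|\le n$, the numbers $f^i_k(\alpha)/n$ are the values of one of its members at the points $(t_{k-1},h)$. Take $Q$ uniform on these points and $\delta=n^{-3}$. We obtain a net with at most $n^C$ points and Euclidean mesh $\sqrt d\,n^{-3/2}$, which is at most $1/n$ for large $n$.
\end{proof}

\begin{lemma}\label{lem3}
Let $M_k$ be $\G_{k-1}$-measurable $d\times d$ matrices bounded by a constant, and write $\langle y,y'\rangle_M=\sum_ky_k^\top M_ky'_k$. Then $g:=Z-R(\tilde\alpha_n)$ satisfies
\[
\|g\|^2+|\langle Z,g\rangle_M|=O_P(L_n)+o_P(\sqrt n).
\]
\end{lemma}

\begin{proof}[\bf Proof]
For deterministic $y$, successive conditioning gives $\E\exp(\lambda\langle Z,y\rangle_M)\le\exp(C\lambda^2\|y\|^2)$ for all $\lambda\in\R$. By a union bound, with probability at least $1-2/n$ we have $|\langle Z,y\rangle_M|\le C\sqrt{L_n}\|y\|$ for all $y\in\mathcal N_n$.

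For fixed $\alpha$, $\langle Z,\check f(\alpha)\rangle_M$ is a sum of martingale differences, and its second moment is bounded. Using a finite $\delta$-net of $\Theta_\alpha$, we get for each fixed $\delta>0$
\[
\sup_\alpha|\langle Z,\check f(\alpha)\rangle_M|\le O_P(1)+C\delta\xi_n\|Z\| .
\]
As $\delta$ is arbitrary, this supremum is $o_P(\sqrt n)$. So is $\sup_\alpha|\langle Z,e(\alpha)\rangle_M|$, by the Cauchy--Schwarz inequality. Therefore, uniformly over the $\alpha$ with $\|f(\alpha)\|\le n$,
\begin{equation}\label{cross}
|\langle Z,Z-R(\alpha)\rangle_M|\le C\sqrt{L_n}\,(1+\|f(\alpha)\|)+o_P(\sqrt n).
\end{equation}

The definition of $\tilde\alpha_n$ gives $\|Z-g\|^2\le\|R(\alpha_0)\|^2=\|Z\|^2+o_P(\sqrt n)$. Hence $\|g\|=O_P(\sqrt n)$, and $\|f(\tilde\alpha_n)\|\le\|g\|+O_P(1)$ is at most $n$ with probability tending to one. Expanding the square and using \eqref{cross} with $M_k=E_d$, we find
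\[
\|g\|^2\le C\sqrt{L_n}\,(\|g\|+O_P(1))+o_P(\sqrt n).
\]
This gives the bound on $\|g\|^2$. The bound on $\langle Z,g\rangle_M$ follows from \eqref{cross} and $\sqrt{L_n}\|g\|\le L_n+\|g\|^2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
Put
\[
U(\beta):=\int_0^1\bigl\{\log\det a(X^0_t,\beta)+\tr[a(X^0_t,\beta)^{-1}a(X_t^0,\beta_0)]\bigr\}\,dt .
\]
By [A3], $\beta_0$ is the unique minimizer of $U$, and $\partial_\beta^2U(\beta_0)=2I_\sigma$ is positive definite. Let $j\le2$. For fixed $\beta$, $n^{-1}\partial_\beta^jU_n(\beta|Z)$ differs from the average of the conditional means of its summands by $O_P(n^{-1/2})$. That average converges to $\partial^j_\beta U(\beta)$, because $\sup_t|X_t-X_t^0|\to0$ in probability. The convergence is uniform in $\beta$, since the next derivative is bounded by $C(1+\|Z\|^2/n)$.

Under [B1$_m$], Lemmas \ref{lem2} and \ref{lem3} give $\|g\|=o_P(\sqrt n)$. Replacing $Z$ with $R(\tilde\alpha_n)=Z-g$ changes $\partial^j_\beta U_n$ by at most $C\|g\|(\|g\|+\|Z\|)=o_P(n)$. Hence
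\begin{equation}\label{unif}
\sup_\beta\bigl|n^{-1}\partial_\beta^jU_n(\beta|R(\tilde\alpha_n))-\partial_\beta^jU(\beta)\bigr|\overset{P}{\to}0,\qquad j=0,1,2,
\end{equation}
and $\tilde\beta_n$ is consistent.

The score $\zeta_n:=n^{-1/2}\partial_\beta U_n(\beta_0|Z)$ is a normalized sum of martingale differences with bounded fourth moments. Its predictable covariance tends to $4I_\sigma$. So $\zeta_n\overset{d}{\to}N_q(0,4I_\sigma)$ by the martingale central limit theorem. Lemma \ref{lem3} with $M_k=\partial_{\beta_i}(a_k^{-1})(\beta_0)$ gives
\begin{equation}\label{score}
n^{-1/2}\partial_\beta U_n(\beta_0|R(\tilde\alpha_n))=\zeta_n+O_P(L_n/\sqrt n)+o_P(1).
\end{equation}
Since $\beta_0$ is an interior point, Taylor's formula with \eqref{unif} and \eqref{score} yields
\[
\sqrt n(\tilde\beta_n-\beta_0)=-(2I_\sigma+o_P(1))^{-1}\bigl\{\zeta_n+O_P(L_n/\sqrt n)+o_P(1)\bigr\}.
\]
The rates in (i) follow from Lemma \ref{lem2}. Under [B2$_m$] that lemma gives $L_n=o(\sqrt n)$, which proves (ii).
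\end{proof}

For the lower bounds we need two lemmas. The first shows that a perturbation of the drift can insert a prescribed vector $w$ into the normalized increments.

\begin{lemma}\label{lem4}
Assume [A1] and [C]. There is $\eta_0>0$ such that the following holds for all large $n$, uniformly over smooth vector fields $\bar b$ with $\|\bar b-b_*\|_{C^2}\le\eta_0$. Let $\bar x$ be the path of $\bar b$ starting at $x_0$. There are
\begin{itemize}
\item[--] an invertible affine function $Y\in(\R^d)^n$ of $(X_{t_1},\dots,X_{t_n})$, depending only on $\bar b$, $\eps$ and $n$,
\item[--] matrices $\Sigma(\beta)$ with $cE_{nd}\le\Sigma(\beta)\le CE_{nd}$,
\item[--] for each $w\in(\R^d)^n$ with $\|w\|\le n$, a smooth vector field $\psi_w$ that vanishes near $x_0$ and satisfies $\sup|\partial_x^\mu\psi_w|\le C_\mu n^{|\mu|+3/2}$,
\end{itemize}
with these properties.
\begin{itemize}
\item[(i)] If $X$ has diffusion coefficient $\eps\sigma(\cdot,\beta)$ and drift $\bar b+\eps\psi_w+\eps^2\varrho$, where $\varrho$ is Lipschitz and $|\varrho|\le1$, then
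\[
\TV\bigl(\mathrm{Law}(Y),N(w,\Sigma(\beta))\bigr)\le C\eps n^5 .
\]
\item[(ii)] $|\gamma(\Sigma(\beta),\Sigma(\beta'))-nD^+_{\bar x}(\beta,\beta')|\le C$ for all $\beta,\beta'$. If $a(x,\beta)=\beta a_*(x)$, then $\Sigma(\beta)=\beta\Sigma_*$ for a matrix $\Sigma_*$ that does not depend on $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
{\bf 1st step.} We define $\psi_w$. The path $X^*$ is injective, so its velocity never vanishes, by uniqueness for the differential equation. Thus $|X^*_t-X^*_u|\ge2c_0|t-u|$ for some $c_0>0$. By Gronwall's inequality the velocities of $\bar x$ and $X^*$ differ by at most $C\eta_0$. For small $\eta_0$ we therefore have $|\bar x_t-\bar x_u|\ge c_0|t-u|$.

Take a smooth $\chi:\R^d\to[0,1]$ equal to $1$ for $|x|\le c_0/8$ and to $0$ for $|x|\ge c_0/4$. Put $\chi_k(x)=\chi(n(x-\bar x_{t_k-h/2}))$. The supports of the $\chi_k$ are disjoint and do not contain $x_0$. Also $\chi_k(\bar x_t)=0$ for $t\notin(t_{k-1},t_k)$, and $\int_0^1\chi_k(\bar x_t)\,dt\ge ch$.

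Let $\Psi_t$ solve $\dot\Psi_t=\partial_x\bar b(\bar x_t)\Psi_t$ with $\Psi_0=E_d$. Both $\Psi_t$ and $\Psi_t^{-1}$ are bounded and Lipschitz. So for large $n$ the matrix $B_k=\sqrt n\int_0^1\chi_k(\bar x_t)\Psi_t^{-1}dt$ is invertible, with $|B_k^{-1}|\le C\sqrt n$. Set
\[
\psi_w(x):=\sum_{k=1}^n\chi_k(x)B_k^{-1}w_k,\qquad \omega_t:=\Psi_t^{-1}\psi_w(\bar x_t).
\]
The stated bounds on $\psi_w$ hold, and $\sqrt n\int_{t_{k-1}}^{t_k}\omega_t\,dt=w_k$.

{\bf 2nd step.} Put
\[
V_t:=\eps^{-1}\Psi_t^{-1}(X_t-\bar x_t),\qquad Y_k:=\sqrt n(V_{t_k}-V_{t_{k-1}}),\qquad
S(t,z):=\Psi_t^{-1}a(\bar x_t+\eps\Psi_tz,\beta)(\Psi_t^{-1})^\top .
\]
Let $\Sigma(\beta)$ be block diagonal with blocks $\Sigma_k(\beta)=n\int_{t_{k-1}}^{t_k}S(t,0)\,dt=S(t_{k-1},0)+O(h)$. The function $\gamma$ is additive over blocks and invariant under simultaneous congruence. It is Lipschitz on compact sets of pairs of positive definite $d\times d$ matrices. This proves (ii).

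The process $V$ has diffusion matrix $S(t,V_t)$ and drift $\omega_t+\rho_t$, where, by Taylor's formula,
\[
|\rho_t|\le C\eps\bigl(|V_t|^2+n^{5/2}|V_t|+1\bigr).
\]
Gronwall's inequality, with the Lipschitz bound for $\bar b$ and the uniform bounds for $\psi_w$, $\varrho$ and $\sigma$, gives $\E|V_t|^2\le Cn^3$. Hence $\E|\rho_t|\le C\eps n^4$.

{\bf 3rd step.} We compare one transition with a Gaussian law by freezing the coefficient, as in the parametrix method. Fix $k$ and a continuous function $F$ with $|F|\le1$. For $t\in[t_{k-1},t_k)$, let $u(t,v,z)$ be the mean of $F$ under the law
\[
N_d\Bigl(v+\int_t^{t_k}\omega_\tau\,d\tau,\ \int_t^{t_k}S(\tau,z)\,d\tau\Bigr).
\]
Then $\partial_tu+\omega_t^\top\partial_vu+\frac12\tr[S(t,z)\partial_v^2u]=0$. The eigenvalues of the covariance matrix are comparable to $t_k-t$, and its first two derivatives in $z$ are $O(\eps(t_k-t))$. Differentiating the Gaussian density gives
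\[
|\partial_vu|\le C(t_k-t)^{-1/2},\qquad|\partial_zu|+|\partial_z^2u|\le C\eps,\qquad|\partial_v\partial_zu|\le C\eps(t_k-t)^{-1/2}.
\]
By It\^o's formula and the equation for $u$, the drift of $u(t,V_t,V_t)$ is
\[
\rho_t^\top\partial_vu+(\omega_t+\rho_t)^\top\partial_zu+\tr\bigl[S(t,V_t)\bigl(\partial_v\partial_zu+\tfrac12\partial_z^2u\bigr)\bigr].
\]
As $t\uparrow t_k$, $u(t,V_t,V_t)$ converges boundedly to $F(V_{t_k})$. Consequently,
\[
\bigl|\E[F(V_{t_k})|\G_{k-1}]-u(t_{k-1},V_{t_{k-1}},0)\bigr|
\le C\eps|V_{t_{k-1}}|+C\int_{t_{k-1}}^{t_k}\frac{\E[|\rho_t|\,|\G_{k-1}]+\eps n^{3/2}}{\sqrt{t_k-t}}\,dt .
\]
The right side does not depend on $F$. It therefore bounds the total variation distance between the conditional law of $Y_k$ given $\G_{k-1}$ and $N_d(w_k,\Sigma_k(\beta))$. Its expectation is at most $C\eps n^4$. Replace $Y_n,Y_{n-1},\dots,Y_1$ one at a time by independent Gaussian vectors and add the $n$ errors. This gives (i).
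\end{proof}

\begin{lemma}\label{lem5}
Let $\Sigma_0,\Sigma_1$ be positive definite $nd\times nd$ matrices. Let $H\ge\max\{1,\gamma(\Sigma_0,\Sigma_1),\gamma(\Sigma_1,\Sigma_0)\}$, and let $M\ge\exp(H+2H^{2/3})$ be an integer. There are vectors $w^{0,l},w^{1,l}$, $1\le l\le M$, of norm at most $n$, such that
\[
\TV\Bigl(\frac1M\sum_{l}N(w^{0,l},\Sigma_0),\ \frac1M\sum_{l}N(w^{1,l},\Sigma_1)\Bigr)\le4H^{-1/3}+e^{-H^{2/3}/2}+\frac{\tr(\Sigma_0+\Sigma_1)}{n^2}.
\]
\end{lemma}

\begin{proof}[\bf Proof]
Write $\Sigma_0=BB^\top$ and $\Sigma_1=B\diag(\lambda_i)B^\top$, and put $\Sigma=B\diag(\max\{1,\lambda_i\})B^\top$. Exchanging $\Sigma_0$ and $\Sigma_1$, with $B\diag(\lambda_i^{1/2})$ in place of $B$, gives the same $\Sigma$. We approximate $N(0,\Sigma)$ by the first mixture. The second is treated in the same way, and the two errors add up to the stated bound.

Note that $0\le\Sigma-\Sigma_0\le\Sigma_1$. Let $\pi_0$ and $\pi$ be the densities of $N(0,\Sigma_0)$ and $N(0,\Sigma)$, and put $\iota(w,y)=\log\{\pi_0(y-w)/\pi(y)\}$. Let $w\sim N(0,\Sigma-\Sigma_0)$ and $z\sim N(0,\Sigma_0)$ be independent. If $y_i$ and $z_i$ are the coordinates of $B^{-1}(w+z)$ and $B^{-1}z$, then
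\[
\iota(w,w+z)=\frac12\sum_{i:\lambda_i>1}\bigl(\log\lambda_i+y_i^2/\lambda_i-z_i^2\bigr).
\]
The summands are independent, and $y_i/\sqrt{\lambda_i}$ and $z_i$ are standard normal with correlation $\lambda_i^{-1/2}$. So the mean of $\iota(w,w+z)$ is $\gamma(\Sigma_0,\Sigma_1)\le H$, and its variance is $\sum_{\lambda_i>1}(1-1/\lambda_i)\le2H$. With $t=H^{2/3}$, Chebyshev's inequality gives $P(\iota(w,w+z)>H+t)\le2H^{-1/3}$.

Split $\pi_0(y-w)=\pi'(w,y)+\pi''(w,y)$, where $\pi'$ is the part on $\{\iota\le H+t\}$. Then
\[
\E\pi_0(y-w)=\pi(y),\qquad\E\pi'(w,y)^2\le e^{H+t}\pi(y)^2,\qquad\int\E\pi''(w,y)\,dy\le2H^{-1/3}.
\]
Let $w^1,\dots,w^M$ be independent copies of $w$. We bound the fluctuation of the first part by its standard deviation, and that of the second part by twice its mean. This gives
\[
\E\,\frac12\int\Bigl|\frac1M\sum_l\pi_0(y-w^l)-\pi(y)\Bigr|dy\le\frac12\sqrt{\frac{e^{H+t}}M}+2H^{-1/3}\le\frac12e^{-t/2}+2H^{-1/3}.
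\]
Replacing each $w^l$ of norm greater than $n$ by $0$ adds at most $P(\|w\|>n)\le n^{-2}\tr\Sigma_1$ to the expected distance. Some realization does at least as well as the expectation.
\end{proof}

The next proposition puts these mixtures, for infinitely many $n$, into one drift. For $\Delta\subset\Theta_\alpha$ of Lebesgue measure $|\Delta|>0$, write $P^n_{\Delta,\beta}=|\Delta|^{-1}\int_\Delta P^n_{\alpha,\beta}\,d\alpha$.

\begin{proposition}\label{prop1}
Let $m\neq\omega$, and assume [A1] and [C]. Let $\beta_0,\beta_n\in\Theta_\beta$, and let $\kappa_n$ be subcritical. Suppose that $nD_x(\beta_0,\beta_n)\le\kappa_n$ for all large $n$ and all paths $x$ in a fixed uniform neighborhood of $X^*$. Then for each $\eta\in(0,1)$ there are an $\eta$-perturbation $(b,K)$ of $b_*$, integers $n_1<n_2<\cdots$, and finite partitions $\mathcal K_j$ of $K$ whose mesh tends to zero, with the following property. Each $\Delta\in\mathcal K_j$ splits into two sets $\Delta_0,\Delta_1$ of equal positive measure such that
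\begin{equation}\label{confuse}
\TV\bigl(P^{n_j}_{\Delta_0,\beta_0},P^{n_j}_{\Delta_1,\beta_{n_j}}\bigr)\le1/j .
\end{equation}
If $a(x,\beta)=\beta a_*(x)$, then \eqref{confuse} also holds for $\beta_0+u$ and $\beta_{n_j}+u$, whenever $u\ge0$ and both values lie in $\Theta_\beta$.
\end{proposition}

\begin{proof}[\bf Proof]
Decreasing $\eta$ strengthens the claim. We may thus assume that $\eta\le\eta_0$, and that every smooth field within $\eta$ of $b_*$ has its path in the given neighborhood of $X^*$. For $n$ in the set $\mathcal S$ of \eqref{subcr}, put $H_n=\kappa_n+\log n$. Let $J_n$ be the least positive even integer with $J_n^p/2\ge\exp(H_n+2H_n^{2/3})$. Then $\log J_n=(1+o(1))H_n/p$. So \eqref{subcr} gives, along $\mathcal S$,
\begin{equation}\label{small}
\eps_nJ_n^{\,i}\,n^{l}\to0\qquad\text{for all integers }0\le i\le m\text{ and }l\ge0 .
\end{equation}

{\bf 1st step.} We describe $K$ in terms of the integers $n_j$, which are chosen in the next step. The only interval of level $0$ is $[0,1]$. To obtain the closed intervals of level $j$, cut each interval of level $j-1$ into $J_{n_j}$ equal pieces, and shrink each piece about its midpoint by the factor $1-\eta2^{-j}/p$. Let $K_1$ be the set of points that lie in an interval of every level, and put $K=K_1^p$. Then $K_1$ has empty interior, $K\subset(0,1)^p$ and $|K|\ge1-\eta$. A cube of level $j$ is a product of $p$ intervals of level $j$. The cubes of one level meet $K$ in translates of the same set. Let $\mathcal K_j$ consist of the sets $K\cap Q$ with $Q$ of level $j-1$.

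{\bf 2nd step.} We construct smooth drifts $b_0=b_*,b_1,b_2,\dots$ such that $b_j(\cdot,\alpha)$ is constant in $\alpha$ on each cube of level $j$, and is within $\eta$ of $b_*$ in $C^2$. Let $\|\cdot\|_{(j)}$ be the largest of the uniform norms of the derivatives $\partial_x^\mu\partial_\alpha^\nu$ with $|\mu|\le j+1$ and $|\nu|\le\min\{j,m\}$. Put $v_0=b_*(x_0)\ne0$. Fix smooth compactly supported fields $\varpi_1,\dots,\varpi_p$ with $\varpi_i(x)=(v_0^\top(x-x_0))^iv_0$ near $x_0$.

Suppose that $b_{j-1}$ and $n_1,\dots,n_{j-1}$ have been chosen. Consider a large $n\in\mathcal S$ as a candidate for $n_j$. Let $Q$ be a cube of level $j-1$, and apply Lemma \ref{lem4} to the common value $\bar b$ of $b_{j-1}(\cdot,\alpha)$ on $Q$. By part (ii) of that lemma, Lemma \ref{lem5} applies to $\Sigma(\beta_0)$ and $\Sigma(\beta_n)$ with $H=H_n$ and $M=J_n^p/2$. Assign the resulting $2M$ vectors bijectively to the cubes $Q'\subset Q$ of level $j$. Write $\psi_{Q'}$ for the field $\psi_w$ of the vector assigned to $Q'$. For $i=0,1$, let $\Delta_i$ be the part of $\Delta=K\cap Q$ in the cubes that received the vectors $w^{i,l}$.

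Choose smooth functions $\vartheta_{Q'}(\alpha)$ that equal $1$ on $Q'$ and are supported in the interior of the unshrunk cube around $Q'$. We can arrange that $|\partial^\nu\vartheta_{Q'}|\le C_{j,\nu}J_n^{|\nu|}$, with constants independent of $n$. Choose also a smooth $g_j:[0,1]\to\R$ such that $g_j'\ge0$ and $g'_j$ vanishes exactly on the intervals of level $j$. Set
\begin{equation}\label{bj}
b_j(x,\alpha):=b_{j-1}(x,\alpha)+\eps_n\sum_{Q'}\vartheta_{Q'}(\alpha)\psi_{Q'}(x)+\sum_{i=1}^pg_j(\alpha_i)\varpi_i(x),
\end{equation}
where $Q'$ runs over all cubes of level $j$.

Put $\tau_j=\eta2^{-j-1}\min\{1,\eps_{n_1}^2,\dots,\eps_{n_{j-1}}^2\}$. The $\vartheta_{Q'}$ have disjoint supports, so the second term of \eqref{bj} has $\|\cdot\|_{(j)}$-norm at most $C_j\eps_nJ_n^{\min\{j,m\}}n^{j+3}$. By \eqref{small}, we can fix $n=n_j>n_{j-1}$ so large that this norm is at most $\tau_j$. We also take it so large that the bound of Lemma \ref{lem5} plus twice the bound of Lemma \ref{lem4}-(i) is at most $1/j$. Finally we multiply $g_j$ by a small positive number, so that the last term of \eqref{bj} has $\|\cdot\|_{(j)}$-norm at most $\tau_j\eps_{n_j}^2$. Since $\sum_j2\tau_j\le\eta$, the drift $b_j$ has the required properties.

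{\bf 3rd step.} The sequence $b_j$ converges in each of the norms $\|\cdot\|_{(i)}$. Its limit $b$ satisfies [A2$_m$] and $|b-b_*|\le\eta$. Let $n=n_j$, and let $\alpha$ lie in a cube $Q'\subset Q$ of level $j$. By the choice of the $\tau_i$,
\[
b(\cdot,\alpha)=\bar b+\eps_n\psi_{Q'}+\eps_n^2\varrho\qquad\text{with }|\varrho|\le1 .
\]
Thus Lemma \ref{lem4}-(i) applies, with the same invertible statistic $Y$ for all $\alpha\in K\cap Q$. Under $P^n_{\Delta_0,\beta_0}$ and $P^n_{\Delta_1,\beta_n}$, the laws of $Y$ are within $C\eps_nn^5$ of the two mixtures of Lemma \ref{lem5}. This proves \eqref{confuse}. If $a=\beta a_*$, adding $u$ to both parameters convolves both mixtures with $N(0,u\Sigma_*)$, which does not increase their distance. Lemma \ref{lem4}-(i) is uniform in $\beta$, so the last assertion follows.

{\bf 4th step.} It remains to prove \eqref{ident}. The function $g_\infty=\sum_jg_j$ has a positive derivative outside $K_1$, so it is strictly increasing. Write
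\[
b(x,\alpha)=b_*(x)+\psi(x,\alpha)+\sum_{i=1}^pg_\infty(\alpha_i)\varpi_i(x).
\]
Each $\psi_{Q'}$ vanishes near $x_0$, so $\psi$ and all its $x$-derivatives vanish at $x_0$. In particular $b(x_0,\alpha)=v_0$, and $y_t:=v_0^\top(X_t^\alpha-x_0)\sim t|v_0|^2$ as $t\downarrow0$. Hence
\[
b(X^\alpha_t,\alpha')-b(X_t^\alpha,\alpha)=\sum_{i=1}^p\bigl(g_\infty(\alpha'_i)-g_\infty(\alpha_i)\bigr)y_t^i\,v_0+o(t^p).
\]
If the left side vanishes identically, all the coefficients vanish, and $\alpha'=\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
Take $\beta_0=\beta_-$ and, for large $n$, $\beta_n=\beta_-+2r_n$. For every path $x$,
\[
nD_x(\beta_0,\beta_n)=\frac{nd}2\log\Bigl(1+\frac{2r_n}{\beta_-}\Bigr)\le\kappa_n .
\]
So Proposition \ref{prop1} applies. Suppose that \eqref{median} fails on a set of positive measure. Then there are $c<1/2$, $j_0$ and a set $F\subset K\times\Theta_\beta$ of positive measure on which both probabilities in \eqref{median} are at most $c$ for all $n=n_j$, $j\ge j_0$.

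Let $F_j(\alpha,\beta)$ be the average of $1_F(\cdot,\beta)$ over the cell of $\mathcal K_j$ that contains $\alpha$. The mesh tends to zero, so $F_j\to1_F$ in $L^1(K\times\R)$. Translation is continuous in $L^1$, so $F_j(\alpha,\beta+2r_{n_j})$ has the same limit. We can therefore choose $\Delta\in\mathcal K_j$ and $\beta$, both depending on $j$, at which both averages tend to one. For $n=n_j$ and $A=\{\hat\beta_n\ge\beta+r_n\}$, this gives
\[
P^n_{\Delta_0,\beta}(A)\le c+o(1),\qquad P^n_{\Delta_1,\beta+2r_n}(A)\ge1-c-o(1).
\]
Since $c<1/2$, this contradicts \eqref{confuse} with $u=\beta-\beta_-$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm3}]
Under $H_0$, the proof of Theorem \ref{thm1} applies also to the last $q-s$ coordinates. So the restricted minimizer is $\sqrt n$-consistent, as is $\tilde\beta_n$. By \eqref{unif} and \eqref{score}, uniformly for bounded $u$,
\[
U_n(\beta_0+u/\sqrt n\,|R(\tilde\alpha_n))-U_n(\beta_0|R(\tilde\alpha_n))=\zeta_n^\top u+u^\top I_\sigma u+o_P(1).
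\]
Minimize with and without the restriction. We get $\tilde\Lambda_n=|\Pi I_\sigma^{-1/2}\zeta_n/2|^2+o_P(1)$, where $\Pi$ is the orthogonal projection of rank $s$ whose kernel is $I_\sigma^{1/2}(\{0\}^s\times\R^{q-s})$. The limit is $\chi_s^2$. If $\beta_0\notin\Theta_\beta^{H_0}$, then \eqref{unif} shows that $\tilde\Lambda_n/n$ tends to $\min_{\Theta_\beta^{H_0}}U-U(\beta_0)>0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm4}]
We have $\sqrt n=o(\delta_n)$, $\delta_n=o(\ell_n)$ and $n\eps\to0$. Under either hypothesis and for either ordering, $\Gamma_n(\beta,\beta')=nD^+_{X^0}(\beta,\beta')+O_P(1+n\eps)$. So there is $c_1>p/m$ such that, with probability tending to one, the ordering chosen by the test satisfies $\Gamma_n(\beta,\beta')\ge c_1\ell_n$. It suffices to prove, for each of the two deterministic orderings, that
\begin{equation}\label{two}
P^n_{\alpha_0,\beta}\bigl(T_n(\beta,\beta')>\delta_n\bigr)\to0,\qquad
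P^n_{\alpha_0,\beta'}\bigl(T_n(\beta,\beta')\le\delta_n,\ \Gamma_n(\beta,\beta')\ge c_1\ell_n\bigr)\to0 .
\end{equation}
Put $A_k=\Pi_ka_k(\beta)^{-1/2}$. This matrix is bounded and $\G_{k-1}$-measurable.

Let the true value be $\beta$. Given $\G_{k-1}$, $|A_kZ_k|^2$ is chi-squared with $\operatorname{rank}\Pi_k$ degrees of freedom. Hence $\sum_k|A_kZ_k|^2=N_n+O_P(\sqrt n)$. Taking $\alpha=\alpha_0$ in the infimum and using Lemma \ref{lem1}, we obtain $T_n(\beta,\beta')\le O_P(\sqrt n)$. This is the first part of \eqref{two}.

Let the true value be $\beta'$. Given $\G_{k-1}$, $A_kZ_k$ is a centered Gaussian vector in the range of $\Pi_k$. Let $\Xi_k$ be its covariance operator on that range. Then $\frac12\sum_k\log\det\Xi_k=\Gamma_n(\beta,\beta')$. As above, with probability tending to one,
\begin{equation}\label{typ}
\sum_k(A_kZ_k)^\top\Xi_k^{-1}A_kZ_k\ge N_n-\delta_n .
\end{equation}
Suppose that $T_n(\beta,\beta')\le\delta_n$, and let $\alpha$ attain the infimum. By Lemma \ref{lem1}, $\|f(\alpha)\|\le n/2+O_P(\sqrt n)$. So, outside an event of vanishing probability, some $y\in\mathcal N_n$ is within $1/n$ of $f(\alpha)$, and
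\begin{equation}\label{fit}
\sum_k|A_k(Z_k-y_k)|^2\le\bigl(\sqrt{N_n+\delta_n}+O_P(1)\bigr)^2\le N_n+2\delta_n .
\end{equation}
For deterministic $y$ define
\[
\mathcal L(y):=\prod_{k=1}^n(\det\Xi_k)^{1/2}\exp\Bigl\{-\frac12|A_k(Z_k-y_k)|^2+\frac12(A_kZ_k)^\top\Xi_k^{-1}A_kZ_k\Bigr\}.
\]
The $k$-th factor is the ratio of a Gaussian density with mean $A_ky_k$ and unit covariance to the conditional density of $A_kZ_k$. It has conditional mean one, so $\E\mathcal L(y)=1$. If \eqref{typ} and \eqref{fit} hold and $\Gamma_n(\beta,\beta')\ge c_1\ell_n$, then $\mathcal L(y)\ge\exp(c_1\ell_n-\frac32\delta_n)$. By Markov's inequality and a union bound, the second probability in \eqref{two} is at most
\[
\exp\bigl(L_n-c_1\ell_n+\tfrac32\delta_n\bigr)+o(1).
\]
Lemma \ref{lem2} gives $L_n\le(p/m+o(1))\ell_n$, so this tends to zero.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm5}]
For $x\in\R^d$ put
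\[
G(x,\beta):=a(x,\beta_0)^{-1/2}\{a(x,\beta)-a(x,\beta_0)\}a(x,\beta_0)^{-1/2}.
\]
By [A1], $|G(x,\beta)-G(x',\beta)|\le C|x-x'||\beta-\beta_0|$. The eigenvalues of $G$ stay in a compact subset of $(-1,\infty)$. Both $\gamma(a(x,\beta_0),a(x,\beta))$ and $\gamma(a(x,\beta),a(x,\beta_0))$ are Lipschitz functions of these eigenvalues, and their sum is comparable to $|a(x,\beta)-a(x,\beta_0)|$. Thus the inequality in [A3], for a path $x$, is equivalent to $D_x(\beta_0,\beta)\ge c|\beta-\beta_0|$ for some $c>0$. Moreover,
\[
|D_x(\beta_0,\beta)-D_{X^*}(\beta_0,\beta)|\le C\sup_t|x_t-X^*_t|\,|\beta-\beta_0|\le C'\sup_t|x_t-X_t^*|\,D_{X^*}(\beta_0,\beta).
\]
Choose $\tau\in(0,\eta]$ such that $\kappa_n=(1+\tau)nD_{X^*}(\beta_0,\beta_n)$ is still subcritical. Apply Proposition \ref{prop1} to the neighborhood $\{C'\sup_t|x_t-X^*_t|\le\tau\}$, with a tolerance that is at most $\eta$ and so small that all paths $X^\alpha$ lie in this neighborhood. Then (i) holds.

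Suppose that (ii) fails. Then there are $c_0<c_1$, $j_0$ and $F\subset K$ of positive measure such that
\[
\E^{n_j}_{\alpha,\beta_0}\phi_{n_j}\le c_0,\qquad\E^{n_j}_{\alpha,\beta_{n_j}}\phi_{n_j}\ge c_1\qquad(\alpha\in F,\ j\ge j_0).
\]
The averages of $1_F$ over the cells of $\mathcal K_j$ converge to $1_F$ in $L^1(K)$. So there are cells $\Delta\in\mathcal K_j$ with $|F\cap\Delta|/|\Delta|\to1$. Average the first inequality over $\Delta_0$ and the second over $\Delta_1$. By \eqref{confuse}, $c_1-c_0\le o(1)$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor1}]
Sufficiency is Theorem \ref{thm1}, and for $m=\omega$ there is nothing else to prove. For necessity, take $\sigma=\sqrt\beta E_d$, $\Theta_\beta=[1,4]$ and a constant field $b_*\ne0$. Then [A3] holds for every drift and every $\beta_0\in(1,4)$.

If [B1$_m$] fails, then along a subsequence $\ell_n/n$ is bounded away from zero ($m<\infty$) or tends to infinity ($m=\infty$). Take $\beta_0=2$ and $\beta_n=2+c$. For small fixed $c>0$, the sequence $nD_{X^*}(\beta_0,\beta_n)$ is subcritical. In the model of Theorem \ref{thm5}, a consistent estimator would give the test $1\{\hat\beta_n>2+c/2\}$, whose two error probabilities vanish for every $\alpha$. This contradicts Theorem \ref{thm5}-(ii).

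If [B2$_m$] fails, the same is true of $\ell_n/\sqrt n$ in place of $\ell_n/n$. For small $c>0$, Theorem \ref{thm2} applies with $r_n=c/\sqrt n$. Under a centered non-degenerate normal limit, both probabilities in \eqref{median} would converge to a number smaller than $1/2$. This contradicts \eqref{median}. In both cases the drift satisfies \eqref{ident}.
\end{proof}

\end{document}
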